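# Query Learning of Weighted Tree Automata: The Cost of Sparse Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drewes and Högberg showed that a deterministic partial tree automaton can be learned from a minimally adequate teacher in time polynomial in its number $d$ of transitions, the maximum rank $r$ of symbols, and the size of counter-examples. We ask whether this extends to nondeterministic automata with weights in a field, when hypotheses are automata over the same alphabet and field, given by their nonzero transitions. We prove that no polynomial learner works over all finite fields. Already with fewer than $r^2$ transitions and at most $r$ field elements, a learner needs $2^{\Omega(r^{1/3})}$ queries or a hypothesis of that size, for infinitely many $r$. Over every infinite field, we rule out polynomial learners whose hypotheses have at most $\mathrm{poly}(d)\cdot r^{1-\eta}$ states, for fixed $\eta>0$. For finite fields and computationally unbounded learners, we also prove upper bounds whose exponent grows only with $\sqrt r$.

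## 1. Introduction

In query learning, an algorithm called the *learner* has to find a finite description of an unknown target by questioning a *teacher*. The *minimally adequate teacher* (MAT) of Angluin [Ang1] evaluates the target on inputs chosen by the learner. She also checks hypotheses, and refutes each wrong one by a counter-example. Angluin showed that regular string languages can be learned in polynomial time in this model, and Sakakibara [Sak] transferred her algorithm to deterministic bottom-up tree automata.

Trees bring a difficulty that strings do not have. With $n$ states, a symbol of rank $r$ occupies $n^r$ entries of the transition table, although very few of them may contribute to an accepting computation. Drewes and Högberg [DH] overcame this by avoiding dead states. If the minimal partial automaton has $n$ states and $d$ transitions, and counter-examples have size at most $m$, their learner runs in time $O(r\cdot n\cdot d\cdot(n+m))$. None of its hypotheses has more than $n$ states or $d$ transitions. Thus the rank moves from the exponent into a linear factor.

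Two lines of work extend MAT learning to weighted tree automata (see [Dre] for a survey). Drewes and Vogler [DV] and Maletti [Mal] treat deterministic automata. Habrard and Oncina [HO] and Marušić and Worrell [MW] treat nondeterministic automata over a field, also known as multiplicity tree automata. The learners of the second line work over every field, but their cost is measured against the full transition table, which has $n^{r+1}$ entries for a symbol of rank $r$. The lower bounds in [MW] are at most linear in the size of this table, and sparse representations are explicitly left aside there.

It is natural to ask for a learner that combines both advantages. It would handle nondeterministic weighted automata and, like the learner of [DH], pay only for the transitions that are present. We show that no such learner works over all finite fields. Throughout, hypotheses are automata over the alphabet and the field of the target, and the size of an automaton is its number of nonzero transitions. Our results are the following.

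1. **Finite fields of growing size.** For infinitely many $r$, there is a field with at most $r$ elements over which targets of size less than $r^2$ force every learner to use more than $2^{r^{1/3}/8}$ queries, or a hypothesis larger than that. A learner that works over all finite fields with hypotheses of polynomial size needs $2^{\Omega(r/\log^2 r)}$ queries for infinitely many $r$ (Corollary 3.5). The hard targets are finite tree languages over three symbols.

2. **A fixed finite field.** Over the field with $q\ge 3$ elements, a polynomial in $d$ and $r$ that bounds both the number of queries and the size of hypotheses has degree at least $\lfloor\sqrt{q-1}\rfloor$ (Theorem 3.6).

3. **Infinite fields.** Over any infinite field and for any fixed $\eta>0$, there is no polynomial learner whose hypotheses have at most $\mathrm{poly}(d)\cdot r^{1-\eta}$ states (Corollary 3.8). This covers all learners whose hypotheses have no more states than the target.

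4. **Upper bounds.** Over a finite field with $q$ elements, a computationally unbounded learner can manage with $d^{O(\sqrt r)}$ queries and hypotheses of that size, up to factors polynomial in $\log q$ and the size of the alphabet. For fixed $q$, polynomially many queries and hypotheses of quasi-polynomial size suffice (Theorem 4.5).

The lower bounds need no complexity assumption. They hold for randomized learners, and for a teacher who always returns a smallest counter-example. They do depend on the form of the hypotheses. If the leaves of our hard examples are read as strings, the targets can be learned in polynomial time as multiplicity string automata [BBB+]. What is expensive is to present the hypotheses as in [DH], by lists of transitions over the given alphabet.

The proofs rest on a single language $E_k$, which consists of the trees $g[x_1,\dots,x_r]$ in which exactly $k$ leaves are $b$ and the others are $a$. If either the field or the set of states is small, $E_k$ needs exponentially many transitions. Nevertheless, we construct a *random* automaton with few transitions which, on each individual tree, agrees with $E_k$ except with exponentially small probability. A teacher holding this automaton can therefore answer for a very long time as though the target were $E_k$, while the learner cannot afford to propose $E_k$.

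Several ingredients come from earlier work. The teacher's strategy is the one behind approximate fingerprints [Ang2] and certificates [Heg], [HPRW], and the latter two papers also supply the halving method of Section 4. The closest result in form is due to Hellerstein and Raghavan [HR], who prove query lower bounds for DNF formulas when hypotheses are DNF formulas with moderately more terms. Our bound on the size of $E_k$ uses the idea of Grigoriev and Karpinski [GK] that a product of many independent affine forms vanishes at most points over a small field. Random objects that are correct at each point with high probability have been studied as probabilistic polynomials, matrices, and tensors [AW1], [AW2], [KK]. In particular, combining a random sample with exact counting in a short range follows [AW1].

Section 2 fixes the terminology. Section 3 contains the lower bounds and Section 4 the upper bounds. Section 5 discusses what remains open.

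## 2. Trees and Weighted Tree Automata

We write $[n]$ for $\{1,\dots,n\}$. The letter $\mathbb F$ denotes a field, and $\mathbb F_q$ the field with $q$ elements. For a condition $P$, we let $\langle P\rangle\in\mathbb F$ be $1$ if $P$ holds and $0$ otherwise. For a vector $v=(v_1,\dots,v_r)$ and $X\subseteq[r]$, we put $v^X=\prod_{i\in X}v_i$.

A *ranked alphabet* $\Sigma$ is a finite set of symbols, each with a rank. Its maximum rank is called $r$, and we assume $r\ge1$. The set $\mathrm T_\Sigma$ of *trees* is the smallest set that contains $f[t_1,\dots,t_\ell]$ whenever $f$ has rank $\ell$ and $t_1,\dots,t_\ell\in\mathrm T_\Sigma$. The size of a tree is its number of nodes. A *context* $c$ is a tree with exactly one occurrence of an additional leaf symbol $\square$, and $c[\![s]\!]$ results from putting the tree $s$ in its place. A *series* is a function $\mathrm T_\Sigma\to\mathbb F$. A tree language is identified with the series that is $1$ on its elements and $0$ elsewhere.

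A *weighted tree automaton* (wta) is a tuple $A=(\Sigma,Q,\delta,F)$ in which

- $Q$ is a finite set of *states*,
- $\delta$ assigns a weight in $\mathbb F$ to each triple $(p_1\cdots p_\ell,f,p)$, where $f\in\Sigma$ has rank $\ell$ and $p_1,\dots,p_\ell,p\in Q$, and
- $F\colon Q\to\mathbb F$ gives the *final weights*.

The triples of nonzero weight are the *transitions* of $A$, and their number $|A|$ is the *size* of $A$. The series computed by $A$ is given by $A(t)=\sum_{p}F(p)A_p(t)$, where

$$A_p(f[t_1,\dots,t_\ell])=\sum_{p_1,\dots,p_\ell\in Q}\delta(p_1\cdots p_\ell,f,p)\prod_{i=1}^{\ell}A_{p_i}(t_i).$$

The partial automata of [DH] are the deterministic wta's with weights $0$ and $1$. By induction on a context $c$, there are coefficients $A^p(c)$ such that, for all trees $s$,

$$A(c[\![s]\!])=\sum_{p\in Q}A^p(c)\,A_p(s).\tag{1}$$

Given $\Sigma$ and $\mathbb F$, let $\mathcal C_d$ be the class of series computed by wta's of size at most $d$. A state that no transition enters can be deleted, together with the transitions that use it. Hence every member of $\mathcal C_d$ has a wta with at most $d$ transitions and at most $d$ states.

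Our examples use the alphabet $\Gamma_r$, which consists of a symbol $g$ of rank $r$ and two symbols $a,b$ of rank $0$. For $X\subseteq[r]$, let $t_X=g[x_1,\dots,x_r]$, where $x_i=b$ if $i\in X$ and $x_i=a$ otherwise. A series over $\Gamma_r$ is *flat* if it vanishes on all trees that are not of this form. The following lemma provides small automata for flat series.

**Lemma 2.1.** *Let $W\subseteq\mathbb F$ be finite and let $U$ be flat. If $X\mapsto U(t_X)$ is a linear combination of at most $n$ functions $X\mapsto v^X$ with $v\in W^r$, then $U\in\mathcal C_{n+2|W|}$.*

*Proof.* Write $U(t_X)=\sum_v c_v v^X$ with distinct vectors $v$. Take a state $p_w$ of final weight $0$ for every $w\in W$, and a state $p_*$ of final weight $1$. The leaf $a$ enters $p_w$ with weight $1$, and the leaf $b$ enters it with weight $w$. The triple $(p_{v_1}\cdots p_{v_r},g,p_*)$ gets weight $c_v$, and all other weights are $0$. This wta has the required value on each $t_X$. It vanishes elsewhere, because only leaves enter the states $p_w$ and no leaf enters $p_*$. □

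**Example 2.2.** Let $\mathbb F=\mathbb F_q$ with $q\ge3$. The multiplicative group of $\mathbb F_q$ is cyclic of order $q-1$. Therefore, for all integers $w$ and $k$,

$$\langle w\equiv k \ (\mathrm{mod}\ q-1)\rangle=-\sum_{z\in\mathbb F_q\setminus\{0\}}z^{-k}z^{w}.\tag{2}$$

By Lemma 2.1, the language of all $t_X$ with $|X|\equiv k\pmod{q-1}$ has a wta of size at most $3(q-1)$, whatever $r$ is. A deterministic partial automaton as in [DH] must keep $a$ and $b$ apart, and so needs a separate transition for every tree in this language.

A teacher for a series $U$ answers two kinds of queries.

*Membership query.* Given a tree $t$, she returns $U(t)$.

*Equivalence query.* Given a wta $A$ over $\Sigma$ and $\mathbb F$, called a *hypothesis*, she returns $\perp$ if $A$ computes $U$. Otherwise she returns a tree $t$ with $A(t)\ne U(t)$, together with $U(t)$.

As in [DH], the learner is finished when it receives $\perp$. It may be randomized, it knows $\Sigma$, $\mathbb F$, and the class of possible targets, and its computations are free of charge.

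**Definition 2.3 (Learning within Bounds).** A learner *learns a class within $(K,D)$* if, for every series in the class and every teacher for it, the following happens with probability at least $1/2$: the learner receives $\perp$ within $K$ queries, having proposed only hypotheses of size at most $D$.

A learner is *polynomial* if it learns every $\mathcal C_d$ within bounds that are polynomial in $d$, $r$, $|\Sigma|$, and, for finite fields, $|\mathbb F|$.

Writing down a hypothesis $A$ as a list of transitions takes at least $|A|$ steps. Lower bounds on $\max(K,D)$ are therefore also lower bounds on running time.

## 3. Targets That Are Hard to Learn

In this section the alphabet is $\Gamma_r$. For $1\le k\le r$, let

$$E_k=\{t_X\mid X\subseteq[r],\ |X|=k\}.$$

We first show that $E_k$ has no small automaton unless both the field and the set of states are large.

**Lemma 3.1.** *Let $A=(\Gamma_r,Q,\delta,F)$ be a wta with $A(t_X)=E_k(t_X)$ for all $X\subseteq[r]$, and let $\nu=\min(|Q|,|\mathbb F|)$. Then $|A|\cdot\nu^k\ge\binom rk$.*

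*Proof.* Since $E_k$ is not empty, $\nu\ge1$. Put $\alpha_p=A_p(a)$ and $\beta_p=A_p(b)$. For a transition $\tau=(p_1\cdots p_r,g,p)$, put $c_\tau=\delta(\tau)F(p)$. Comparing the coefficients of $y^X$ shows that the assumption amounts to the following identity in indeterminates $y_1,\dots,y_r$:

$$\sum_{|X|=k}y^X=\sum_{\tau=(p_1\cdots p_r,g,p)}c_\tau\prod_{i=1}^r(\alpha_{p_i}+\beta_{p_i}y_i).$$

Fix a set $Z\subseteq\mathbb F$ of exactly $\nu$ elements that contains $-\alpha_p/\beta_p$ for every state $p$ with $\beta_p\ne0$. Choose a $k$-element set $S\subseteq[r]$ and values $z_1,\dots,z_r\in Z$, uniformly and independently. Substitute $z_i$ for $y_i$ whenever $i\notin S$, and take the coefficient of $y^S$ on both sides. This gives

$$1=\sum_\tau c_\tau\prod_{i\in S}\beta_{p_i}\prod_{i\notin S}(\alpha_{p_i}+\beta_{p_i}z_i).$$

Thus, for every outcome, some summand is nonzero.

Consider one transition $\tau$, and let $m$ be the number of positions $i$ with $\beta_{p_i}\ne0$. Its summand can be nonzero only if $S$ consists of such positions and, at each of the other $m-k$ such positions, $z_i$ avoids one particular element of $Z$. This is impossible if $m<k$. Otherwise its probability is

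$$\frac{\binom mk}{\binom rk}\Bigl(1-\frac1\nu\Bigr)^{m-k}=\frac{\nu^k}{\binom rk}\cdot\left[\binom mk\Bigl(\frac1\nu\Bigr)^k\Bigl(1-\frac1\nu\Bigr)^{m-k}\right].$$

The expression in square brackets is a binomial probability and hence at most $1$. Summing over the transitions yields $1\le|A|\,\nu^k/\binom rk$. □

The lemma describes hypotheses that cannot be correct for $E_k$. We give them a name, and also name the random targets that will be confused with $E_k$. All random series in this paper have finitely many possible outcomes.

**Definition 3.2 (Cheap Automaton and Imitation).** Let $r$ and $k$ be given. A wta $A$ with state set $Q$ is *cheap* if

$$|A|\cdot\min(|Q|,|\mathbb F|)^k<(r/k)^k.$$

A random flat series $\mathbf U$ is an *$\varepsilon$-imitation* of $E_k$ if $\Pr[\mathbf U(t)\ne E_k(t)]\le\varepsilon$ for every tree $t$.

**Lemma 3.3.** *Let $\mathbf U$ be an $\varepsilon$-imitation of $E_k$. Each outcome of $\mathbf U$ can be given a teacher, returning only counter-examples of minimum size, such that the following holds for every learner. The probability that the learner receives $\perp$ within $K$ queries, having proposed only cheap hypotheses, is at most $K\varepsilon$.*

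*Proof.* Order the trees by size, breaking ties in a fixed way. By Lemma 3.1 and the inequality $\binom rk\ge(r/k)^k$, a cheap wta $A$ differs from $E_k$ on some $t_X$. Let $w(A)$ be the first tree on which $A$ and $E_k$ differ. It is a leaf or one of the trees $t_X$.

The teacher for an outcome $U$ answers a cheap hypothesis $A$ by $w(A)$ if $U$ and $E_k$ agree on this tree. In that case $w(A)$ is a counter-example. It has minimum size, because only leaves can be smaller and $U$ agrees with $E_k$ on leaves. In all other cases she returns the first counter-example, or $\perp$ if there is none.

Fix the random choices of the learner. Simulate it by answering membership queries according to $E_k$, and each cheap hypothesis $A$ by $w(A)$ and $E_k(w(A))$. Stop after $K$ queries, or when a hypothesis is not cheap. This simulation does not depend on $\mathbf U$, contains no answer $\perp$, and reports the values of at most $K$ trees. With probability at least $1-K\varepsilon$, the series $\mathbf U$ agrees with $E_k$ on all these trees. The actual run then begins with the simulated one, so the event in the statement does not occur. Averaging over the learner's random choices completes the proof. □

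Consequently, suppose that all outcomes of $\mathbf U$ lie in a class that is learned within $(K,D)$, and that the learner's hypotheses of size at most $D$ are cheap. Then $K\varepsilon\ge1/2$.

Notice also that the counter-examples in the simulation have size at most $r+1$. Our impossibility results for polynomial learners therefore remain valid if the bounds may depend polynomially on the size of the largest counter-example received so far.

It remains to construct imitations with few transitions. The language of Example 2.2 is a good start. For $k<q-1$, it differs from $E_k$ only on trees $t_X$ with $|X|\ge k+q-1$. We remove almost all of these by counting the $b$'s in a secret sample of the positions.

**Theorem 3.4.** *Let $\mathbb F=\mathbb F_q$, let $k$ be an integer with $1\le k\le\sqrt q/4$, and let $r=3k(q-2)$. There is a class of finite tree languages over $\Gamma_r$, each computed by a wta of size less than $q^2$, that no learner learns within $(2^{q/(10k)},2^k)$.*

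*Proof.* Divide $[r]$ into $q-2$ blocks of $3k$ positions. Form a set $J$ by choosing one position from each block, uniformly and independently, and let

$$U_J=\{t_X\mid |X|\equiv k\ (\mathrm{mod}\ q-1)\text{ and }|X\cap J|\le k\}.$$

The class consists of all these languages.

We first bound their size. Both $|X\cap J|$ and $k$ are less than $q-1$. So $|X\cap J|\le k$ holds precisely if $|X\cap J|$ is congruent modulo $q-1$ to one of $0,\dots,k$, and these cases exclude each other. By (2),

$$U_J(t_X)=\sum_{y,z\in\mathbb F_q\setminus\{0\}}\Bigl(y^{-k}\sum_{j=0}^kz^{-j}\Bigr)\,y^{|X|}z^{|X\cap J|}.$$

Here $y^{|X|}z^{|X\cap J|}=v^X$, where $v_i=yz$ for $i\in J$ and $v_i=y$ otherwise. Lemma 2.1 gives a wta of size at most $(q-1)^2+2(q-1)=q^2-1$.

Next, we bound the probability of an error. We always have $E_k\subseteq U_J$. If $t_X\in U_J\setminus E_k$, then $|X|\ge k+q-1\ge q$ and $|X\cap J|\le k$. Fix a set $X$ with $|X|\ge q$, and let $\pi_i$ be the fraction of block $i$ that lies in $X$. Then $\sum_i\pi_i\ge q/(3k)$, and by independence

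$$\mathrm E\bigl[2^{-|X\cap J|}\bigr]=\prod_i(1-\pi_i/2)\le e^{-q/(6k)}.$$

By Markov's inequality, $U_J$ is an $\varepsilon$-imitation of $E_k$ with $\varepsilon=2^ke^{-q/(6k)}$.

Since $q\ge16$, we have $r/k=3(q-2)>2q$. Hence every wta of size at most $2^k$ is cheap. Finally, put $x=q/k$, so that $x\ge16k\ge16$, and let $K=2^{x/10}$. Using $(\log_2e)/6>0.24$, we get

$$\log_2(K\varepsilon)<\frac{x}{10}+\frac{x}{16}-0.24\,x=-0.0775\,x<-1.$$

Thus $K\varepsilon<1/2$, and Lemma 3.3 proves the claim. □

Two choices of $k$ are of particular interest. One balances the two resources, and the other is just large enough to cover hypotheses of polynomial size.

**Corollary 3.5.** *No learner is polynomial over all finite fields. More precisely:*

1. *For infinitely many $r$ there is a $q\le r$ such that no learner learns $\mathcal C_{q^2-1}$ over $\Gamma_r$ and $\mathbb F_q$ within $(2^{r^{1/3}/8},2^{r^{1/3}/8})$.*
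2. *For every constant $c\ge1$ there are infinitely many $r$, each with a $q\le r$, such that learning $\mathcal C_d$ over $\Gamma_r$ and $\mathbb F_q$ within $(K,(drq)^c)$, where $d=q^2-1$, requires $K\ge2^{\Omega(r/\log^2r)}$.*

*Proof.* In Theorem 3.4 we always have $q\le r\le q^{3/2}$. For the first part, take $q\ge16$ and $k=\lfloor\sqrt q/4\rfloor$. Then $q/(10k)\ge k\ge\sqrt q/8\ge r^{1/3}/8$.

For the second part, take $k=\lceil5c\log_2q\rceil$, which is at most $\sqrt q/4$ for large $q$. Then $(drq)^c\le q^{5c}\le2^k$, and $q/(10k)\ge r/(30k^2)=\Omega(r/\log^2r)$. □

If the field is fixed, the sample $J$ has bounded size, and the error no longer tends to zero. In this case we colour the positions at random and count colours instead.

**Theorem 3.6.** *Let $\mathbb F=\mathbb F_q$ with $q\ge3$, and let $k=\lfloor\sqrt{q-1}\rfloor$. There is a constant $c>0$, depending only on $q$, with the following property. For every integer $B>k$ and $r=B^k$, no learner learns $\mathcal C_{q(r+3)}$ over $\Gamma_r$ within $(cr^k,cr^k)$.*

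*Proof.* Choose $h\colon[r]\to[B]$ uniformly at random, and let

$$U_h=\{t_X\mid|X|\equiv k\ (\mathrm{mod}\ q-1)\text{ and }|h(X)|\le k\}.$$

Let $\mathcal I$ be the family of subsets of $[B]$ with at most $k$ elements. It has at most $B^k+1=r+1$ members. Proceeding from larger to smaller sets, choose coefficients $c_I\in\mathbb F$ such that $\sum_{I\in\mathcal I,\,I\supseteq I_0}c_I=1$ for every $I_0\in\mathcal I$. Then

$$\langle|h(X)|\le k\rangle=\sum_{I\in\mathcal I}c_I\langle h(X)\subseteq I\rangle.$$

Moreover, $\langle h(X)\subseteq I\rangle=v^X$ for the characteristic vector $v$ of $h^{-1}(I)$. Multiplying by (2) and applying Lemma 2.1 with $W=\mathbb F_q$, we obtain a wta for $U_h$ of size at most $(q-1)(r+1)+2q\le q(r+3)$.

Since $k<q-1$, the languages $U_h$ and $E_k$ differ on $t_X$ only if $|X|\ge k+q-1$ and $h$ maps $X$ into some set of $k$ colours. Using $q-1\ge k^2$, the probability of this is at most

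$$B^k(k/B)^{k+q-1}=k^{k+q-1}B^{-(q-1)}\le k^{k+q-1}r^{-k}=:\varepsilon.$$

Let $c=\frac13\min\{(kq)^{-k},k^{-(k+q-1)}\}$. Every wta of size at most $cr^k$ is cheap, and $cr^k\varepsilon\le1/3$. The claim follows from Lemma 3.3. □

We now turn to infinite fields. Here the roots of unity used in (2) may be missing. Furthermore, Lemma 3.1 is useful only if $r$ is much larger than the number of states, so we want an imitation whose size does not depend on $r$ at all. Interpolation solves both problems.

**Theorem 3.7.** *Let $\mathbb F$ be infinite, let $1\le k<n$ and $r\ge k$, and put $d=n(5k+3)$. Suppose that a learner whose hypotheses have at most $N\ge1$ states learns $\mathcal C_d$ over $\Gamma_r$ within $(K,D)$. Then*

$$K\ge\frac{e^{n/(k+1)}}{2(k+1)}\qquad\text{or}\qquad D\ge\Bigl(\frac r{kN}\Bigr)^k.$$

*Proof.* Since $\mathbb F$ is infinite, there is a $\gamma\ne0$ such that $\gamma^0,\dots,\gamma^{n-1}$ are distinct. The corresponding Vandermonde matrix is invertible. Hence there are $\alpha_0,\dots,\alpha_{n-1}$ such that

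$$P(w)=\sum_{l=0}^{n-1}\alpha_l\gamma^{lw}$$

equals $\langle w=k\rangle$ for $w=0,\dots,n-1$. By Lagrange interpolation, there are also $\beta_0,\dots,\beta_k$ with $\sum_{j=0}^k\beta_j\varphi(\gamma^j)=\varphi(0)$ for every polynomial $\varphi$ of degree at most $k$.

Choose $h\colon[r]\to\{0,\dots,k\}$ uniformly at random. Define a flat series $U_h$ by

$$U_h(t_X)=P(|X|)\cdot R_h(X),\qquad\text{where}\quad R_h(X)=\sum_{j=0}^k\beta_j\prod_{i\in X}\bigl(1-\gamma^{\,j-h(i)}\bigr).$$

This is a linear combination of $n(k+1)$ functions $v^X$, with $v_i=\gamma^l(1-\gamma^{\,j-h(i)})$. Since $-k\le j-h(i)\le k$, the entries of these vectors take at most $n(2k+1)$ values. By Lemma 2.1, $U_h\in\mathcal C_d$.

To compare $U_h$ with $E_k$, we distinguish three cases.

- If $|X|<n$ and $|X|\ne k$, then $P(|X|)=0$, so $U_h(t_X)=0$.
- If $|X|=k$, then $\varphi(z)=\prod_{i\in X}(1-z\gamma^{-h(i)})$ has degree $k$. Hence $R_h(X)=\varphi(0)=1$ and $U_h(t_X)=1$.
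- If $|X|\ge n$ and $h(X)=\{0,\dots,k\}$, then every product in $R_h(X)$ has a zero factor, so $U_h(t_X)=0$.

An error thus requires $|X|\ge n$ and a value that $h$ misses on $X$. So $U_h$ is an $\varepsilon$-imitation of $E_k$ with

$$\varepsilon=(k+1)\Bigl(1-\frac1{k+1}\Bigr)^n\le(k+1)e^{-n/(k+1)}.$$

If $D<(r/(kN))^k$, then the learner's hypotheses of size at most $D$ are cheap, and Lemma 3.3 gives $K\ge1/(2\varepsilon)$. □

**Corollary 3.8.** *Let $\mathbb F$ be infinite, let $\pi$ be a polynomial, and let $0<\eta\le1$. There is no polynomial learner over $\mathbb F$ whose hypotheses, when it learns $\mathcal C_d$, have at most $\pi(d)\,r^{1-\eta}$ states.*

*Proof.* We may assume $\pi(d)\ge1$. Apply Theorem 3.7 with $n=(k+1)^2$ and $r=\lceil(2k\,\pi(d))^{1/\eta}\rceil$. The hypotheses then have at most $r/(2k)$ states. Therefore $K\ge e^{k+1}/(2k+2)$ or $D\ge2^k$, whereas $d$ and $r$ are polynomially bounded in $k$. □

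Over the rationals one may take $\gamma=2$. By Cramer's rule, the weights of the targets then have bit length polynomial in $k$, so the corollary does not depend on large numbers being counted as small.

## 4. Learning over a Finite Field

We now examine how much room for improvement the lower bounds leave. Let $\mathbb F=\mathbb F_q$, let $\Sigma$ be arbitrary, and let $d\ge2$. Section 3 exploited a series that has no small wta although a random small wta agrees with it at each tree with high probability. We show that such series are the only obstacle, and bound the size of their automata.

A *tensor* is a function $G\colon X_1\times\dots\times X_\ell\to\mathbb F$ with finite nonempty sets $X_i$. A *product* is a tensor of the form $g_1(x_1)\cdots g_\ell(x_\ell)$. The *tensor rank* $\operatorname{trk}(G)$ is the least number of products whose sum is $G$.

**Definition 4.1 (Approximable Series and Tensors).** A series is *$(d,M)$-approximable* if some random member of $\mathcal C_d$ differs from it, at each tree, with probability less than $1/M$. A tensor is *$(d,M)$-approximable* if some random tensor of tensor rank at most $d$ differs from it, at each point, with probability less than $1/M$.

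By the union bound, any $M$ values of such a series or tensor are shared by a single outcome of the random choice. The first lemma reduces series to tensors. It is a sparse version of the usual construction of a wta from a Hankel matrix [BL].

**Lemma 4.2.** *Let $M\ge(d+1)^2$ and $R\ge1$ be integers. Suppose that every $(d,M)$-approximable tensor with at most $r+1$ arguments, each ranging over at most $d$ values, has tensor rank at most $R$. Then every $(d,M)$-approximable series $\psi$ has a wta of size at most $2r|\Sigma|^2R^2$.*

*Proof.* Consider the matrix $H(s,c)=\psi(c[\![s]\!])$, indexed by trees and contexts. Each of its $(d+1)\times(d+1)$ submatrices also occurs in the corresponding matrix of a member of $\mathcal C_d$, which has rank at most $d$ by (1). Hence $H$ has some rank $n\le d$. If $n=0$, then $\psi=0$ and no transitions are needed.

Otherwise, choose trees $s_1,\dots,s_n$ and contexts $c_1,\dots,c_n$ that index an invertible submatrix. Every tree $s$ has a unique vector $\xi(s)\in\mathbb F^n$ with

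$$\psi(c[\![s]\!])=\sum_{i=1}^n\xi_i(s)\,\psi(c[\![s_i]\!])\quad\text{for all contexts }c.\tag{3}$$

This vector is the image of $(\psi(c_j[\![s]\!]))_{j\in[n]}$ under a fixed linear map.

For $f\in\Sigma$ of rank $\ell$, let $G_f(j,i_1,\dots,i_\ell)=\psi(c_j[\![f[s_{i_1},\dots,s_{i_\ell}]]\!])$. Applying (3) to one direct subtree after the other gives

$$\psi(c_j[\![f[t_1,\dots,t_\ell]]\!])=\sum_{i_1,\dots,i_\ell}G_f(j,i_1,\dots,i_\ell)\prod_{l=1}^\ell\xi_{i_l}(t_l).\tag{4}$$

If $\psi$ is replaced by a wta $A$ in the definition of $G_f$, the resulting tensor is, by (1), the sum of the products $\delta(\tau)A^p(c_j)\prod_lA_{p_l}(s_{i_l})$ over the transitions $\tau=(p_1\cdots p_\ell,f,p)$. Thus $G_f$ is $(d,M)$-approximable, and so it is a sum of $R$ products.

Insert these products into (4) and apply the linear map mentioned above. We obtain vectors $u_{f,e}\in\mathbb F^n$ and linear forms $\varphi_{(f,e,l)}$ such that

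$$\xi(f[t_1,\dots,t_\ell])=\sum_{e=1}^Ru_{f,e}\prod_{l=1}^\ell\varphi_{(f,e,l)}(\xi(t_l)).\tag{5}$$

Taking $c=\square$ in (3) gives one more linear form $\varphi_*$, with $\psi(t)=\varphi_*(\xi(t))$.

Now build a wta $A'$ whose states are the triples $(f,e,l)$, of final weight $0$, and $*$, of final weight $1$. For all $f$, $e$, and states $p$, give the triple $((f,e,1)\cdots(f,e,\ell),f,p)$ the weight $\varphi_p(u_{f,e})$. If $\ell=0$, the triples for different $e$ coincide and their weights are added. All other weights are $0$. By (5) and structural induction, $A'_p(t)=\varphi_p(\xi(t))$ for all $p$ and $t$. Hence $A'$ computes $\psi$. Its size is at most $|\Sigma|R\,(r|\Sigma|R+1)\le2r|\Sigma|^2R^2$. □

We give two bounds on the tensor rank of approximable tensors. The first one cuts the arguments into groups so short that a single outcome is correct on a whole group.

**Lemma 4.3.** *Let $j,m\ge1$ and $M\ge(d+1)^{m+1}$. If $G$ is $(d,M)$-approximable and has at most $jm$ arguments, each ranging over at most $d$ values, then $\operatorname{trk}(G)\le d^{3j}$.*

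*Proof.* If $G$ has at most $m$ arguments, it has at most $M$ entries. It then equals one of the outcomes, so $\operatorname{trk}(G)\le d$. This covers $j=1$, and we proceed by induction on $j$.

If $G$ has more than $m$ arguments, view it as a matrix $G(x,y)$, where $x$ comprises the first $m$ of them. A product has matrix rank at most $1$ in this view. Considering $(d+1)\times(d+1)$ submatrices, we see that $G$ has some matrix rank $n\le d$. Let rows $x_1,\dots,x_n$ and columns $y_1,\dots,y_n$ index an invertible submatrix, with inverse $(\kappa_{ii'})$. Then

$$G(x,y)=\sum_{i,i'\in[n]}G(x,y_i)\,\kappa_{ii'}\,G(x_{i'},y).$$

Fixing arguments preserves approximability. So $G(\cdot,y_i)$ has tensor rank at most $d$, and $G(x_{i'},\cdot)$ has tensor rank at most $d^{3(j-1)}$. Altogether, $\operatorname{trk}(G)\le d^2\cdot d\cdot d^{3(j-1)}$. □

The second bound uses the smallness of the field. Its recursion resembles the one of Ehrenfeucht and Haussler for decision trees [EH].

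**Lemma 4.4.** *Let $G\colon X_1\times\dots\times X_\ell\to\mathbb F_q$, let $u=\sum_i(|X_i|-1)$, and let $j\ge0$ be an integer. Suppose there is a random list of products, of expected length less than $\frac12(1+1/q)^j$, whose sum differs from $G$ at each point with probability at most $2^{-j-1}$. Then $\operatorname{trk}(G)\le(u+1)^j$.*

*Proof.* We use induction on $u$, for all $j$ simultaneously. If $u=0$, then $G$ has one entry and $\operatorname{trk}(G)\le1$. If $j=0$, the list is empty with probability greater than $1/2$. At every point, it is therefore both empty and correct with positive probability, so $G=0$.

Let $u,j\ge1$, and assume without loss of generality that $X_1$ contains distinct elements $x,x'$. Consider the $q+1$ pairs $(\alpha,\beta)$ of the form $(1,\beta)$ or $(0,1)$. Every product, with first factor $g_1$, satisfies $\alpha g_1(x)+\beta g_1(x')=0$ for at least one of them. Hence, for some fixed pair, the expected number of such products in the list is at least $1/(q+1)$ times its expected length. Exchanging $x$ and $x'$ if necessary, we may assume $\alpha=1$.

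Define $G'$ on $\{x\}\times X_2\times\dots\times X_\ell$ by $G'(x,y)=G(x,y)+\beta G(x',y)$. Apply the same operation to each product in the list and drop those that vanish. The new list has expected length less than $\frac12(1+1/q)^{j-1}$. Its sum differs from $G'$ at each point with probability at most $2^{-j}$. By induction, $\operatorname{trk}(G')\le u^{j-1}$. Also by induction, the restriction $G''$ of $G$ to first arguments in $X_1\setminus\{x\}$ has $\operatorname{trk}(G'')\le u^j$.

Take shortest decompositions of $G'$ and $G''$ into products. Extend the first factors for $G'$ by zero outside $x$, and those for $G''$ by $g_1(x)=-\beta g_1(x')$. The sum of all these products is $G$. Thus $\operatorname{trk}(G)\le u^{j-1}+u^j\le(u+1)^j$. □

The learner is the halving procedure of [Heg] and [HPRW], with a threshold $M\ge2$. It maintains the set $V$ of series in $\mathcal C_d$ that agree with all values received. Call a tree *disputed* if no value is taken on it by more than $(1-1/M)|V|$ members of $V$. If no tree is disputed, let $\psi_V$ be the series that takes the majority value on every tree.

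```
V := C_d;
loop
    if some tree t is disputed then
        ask for U(t)                              (membership query)
    else
        A := a smallest wta computing ψ_V;
        submit A                                  (equivalence query)
        if the answer is ⊥ then return A
        else let t be the counter-example;
    remove from V all series whose value on t is not U(t)
end loop
```

These steps are effective. For finitely many wta's over $\mathbb F_q$, the tuple of all values $A_p(t)$ is computed bottom-up by a finite deterministic automaton. Finding a disputed tree, and testing whether a candidate computes $\psi_V$, thus reduce to determining its reachable states. We claim no bound on the running time.

**Theorem 4.5.** *Let $L=d\ln(|\Sigma|\,d^{r+1}q^2)$. Deterministic learners can learn $\mathcal C_d$ over $\Sigma$ and $\mathbb F_q$ within each of the following pairs of bounds:*

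1. *$K=(d+1)^{\lceil(r+1)/j\rceil+1}L+1$ and $D=2r|\Sigma|^2d^{6j}$, for any integer $j\ge1$;*
2. *$K=2(8d)^qL+1$ and $D=2r|\Sigma|^2((r+1)d)^{2q\lceil\log_2(4d)\rceil}$.*

*Proof.* A member of $\mathcal C_d$ is described by $d$ weighted triples and $d$ final weights over the state set $[d]$. Hence $\ln|\mathcal C_d|\le L$. A membership query leaves at most $(1-1/M)|V|$ series, and a counter-example leaves fewer than $|V|/M\le(1-1/M)|V|$. The target is never removed. So the procedure receives $\perp$ within $ML+1$ queries.

Whenever a hypothesis is formed, a uniformly random member of $V$ shows that $\psi_V$ is $(d,M)$-approximable. It remains to choose $M$ and to find the number $R$ for Lemma 4.2.

For the first pair of bounds, let $m=\lceil(r+1)/j\rceil$ and $M=(d+1)^{m+1}$. Lemma 4.3 gives $R=d^{3j}$.

For the second pair, let $j=q\lceil\log_2(4d)\rceil$ and $M=2^{j+1}$, so that $(d+1)^2\le M\le2(8d)^q$. Since $(1+1/q)^q\ge2$, we have $\frac12(1+1/q)^j\ge2d>d$. Lemma 4.4 therefore applies to every $(d,M)$-approximable tensor. For the tensors of Lemma 4.2 we have $u+1\le(r+1)d$, which gives $R=((r+1)d)^j$. □

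The choice $j=\lceil\sqrt r\rceil$ in the first part yields the bound $d^{O(\sqrt r)}$ announced in the Introduction. The second part shows that the growth of the field in Corollary 3.5 is necessary for bounds of that strength. Over a fixed finite field, polynomially many queries and quasi-polynomial hypotheses are enough.

## 5. Conclusion

The learner of Drewes and Högberg pays only for the transitions that its target really has. We have shown that, with hypotheses given as lists of transitions, this property cannot be extended to nondeterministic weighted tree automata over all fields, although these automata are learnable at a cost polynomial in their full tables and the counter-examples.

For finite fields, with $d$, $q$, and $|\Sigma|$ polynomial in $r$, the results give a fairly close picture. If hypotheses must obey a sufficiently large fixed polynomial bound, the worst-case number of queries lies between $2^{\Omega(r/\log^2r)}$ and $2^{O(r\log r)}$. The exponential dependence on the rank is then essentially unavoidable. If queries and hypothesis size are charged equally, the cost lies between $2^{\Omega(r^{1/3})}$ and $2^{O(\sqrt r\log r)}$. Both lower bounds are proved for infinitely many $r$. We do not know the right exponent in the second case, or whether the upper bounds can be achieved with comparable running time.

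Two cases are not settled by our results. The first is that of a single finite field. Theorem 3.6 forces the degree of a polynomial bound to grow with $q$, but it does not exclude a separate polynomial for each $q$, and it says nothing about $\mathbb F_2$.

The second is that of an infinite field with no restriction on the number of states. Here $E_k$ is of no use. Ben-Or's interpolation formula for the elementary symmetric polynomials (see [NW]), which is the function $P$ in the proof of Theorem 3.7 with $n=r+1$, gives it a wta of size $O(r)$. By the submatrix argument of Lemma 4.3, a flat replacement for $E_k$ would need polynomial matrix rank under every bipartition of its arguments, and yet superpolynomial tensor rank. Separations of this kind are studied in algebraic complexity theory [RT].
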